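\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\Jopt}{J_{\mathit{opt}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{Diophantine Convergence Rates of Abstraction-Refinement at a Nondegenerate Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
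\maketitle

\begin{abstract}
Abstraction-refinement replaces a piecewise linear optimal control problem by a finite game on a grid of width $\eps$. It returns a controller and an upper bound on its cost. This paper asks how far the returned inputs are from the optimal ones, when the optimum is interior, isolated and has a positive definite Hessian. With $n$ states and $p$ inputs, and for almost all input matrices, the distance is at most $\eps^{\alpha+o(1)}$, where $\alpha=(n+p)/(2n+p)$, and the cost bound has an explicit first-order expansion. When the inputs are sampled, the exponent $\alpha$ is exact for almost every such linear quadratic problem with a fixed horizon of at least two steps. When the inputs are partitioned into cells, it is exact almost everywhere on an open set of these problems, and for almost every single-input one if the input cells are narrow enough. In these cases the controller misses the optimal input by a number of cells that tends to infinity under refinement. A reweighting of the same abstraction gives inputs with error $O(\eps)$ and a sound cost bound with error $O(\eps^2)$, for all system matrices.
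\end{abstract}

\begin{IEEEkeywords}
Optimal control, Hybrid systems, Abstraction-refinement, Convergence rates, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}

Abstraction-based synthesis computes a controller for a continuous plant by solving a game on a finite model of it. The states of the model are cells, and an adversary resolves the uncertainty about the position within a cell. When each transition carries its worst-case cost, the value of the game certifies the performance of the controller.

Leong and Prabhakar \cite{LP} developed this method for discrete-time piecewise linear systems with regular objectives. Their procedure, \textsf{OptCAR}, halves the width $\eps$ of the state and input grids in every iteration. If a robust optimal control exists, the certified costs $J_\eps$ converge to the optimal cost $\Jopt$ \cite[Theorem 6]{LP}. They also compare the synthesized controller numerically with the linear quadratic regulator (LQR).

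That comparison raises a question: does the abstract game select the input cell that contains the optimal input, or at least one nearby? Such a cell is available. Rounding a robust optimal control to the grid gives a winning control with error $O(\eps)$.

We show that the game can reject all nearby cells. The adversary's gain in one step is of order $\eps$, and it depends on the position of the image of the current cell relative to the grid. We call this position, a point of the $n$-dimensional torus, the \emph{phase}. Moving a $p$-dimensional input by up to $R$ cells costs only about $(\eps R)^2$, and it offers about $R^p$ phases. One of them is typically within $R^{-p/n}$ of the best phase. Balancing $(\eps R)^2$ against $\eps R^{-p/n}$ suggests that the game will accept an input error $\eps^\alpha$, where
\begin{equation}\label{eq:alpha}
\alpha=\frac{n+p}{2n+p}\in\Big(\frac12,1\Big).
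\end{equation}
This paper proves this prediction under explicit conditions and shows how to remove the effect.

\subsection{Related work and contributions}

Upper bounds on optimal costs from finite games also appear in \cite{GJ,MT}. Reissig and Rungger \cite{RR} prove convergence of both the bounds and the closed-loop performance for perturbed nonlinear plants with hard constraints. Their theorems, like that of \cite{LP}, do not identify the order of the error. In numerical dynamic programming, first-order bounds on the value are classical \cite{Bert}. With interpolation and strong concavity, the value error is $O(\eps^2)$ and the policy error is $O(\eps)$ \cite{SV}. Romero \emph{et al.} \cite{Rom} recently showed that the gain of an interpolated grid policy at an equilibrium need not tend to the LQR gain. That discrepancy amounts to a bounded number of input steps, at states one cell from the equilibrium. The one found here occurs at fixed initial states and amounts to an unbounded number of steps.

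Our results assume a nondegenerate optimum (Definition \ref{def:nondeg}). In particular, no constraint is active.
\begin{itemize}
\item For almost all input matrices, we find the exact first-order term of $J_\eps-\Jopt$ and bound the input error by $\eps^{\alpha+o(1)}$ (Theorem \ref{thm:upper}).
\item For almost all matrices and initial states, $\alpha$ is the exact exponent whenever the first step has finitely many best phases (Theorem \ref{thm:lower}). Theorem \ref{thm:lq} verifies this condition for three classes of linear quadratic problems. It also gives an exponent strictly below $1$ for almost every such problem with $p<n$ and at least two steps.
\item The arithmetic of the matrices matters. Rational matrices give error $O(\eps)$ (Proposition \ref{prop:rat}). Every system has error $O(\eps^{1/2})$, and a scalar example reaches the exponent $1/2$ in the worst case over initial states (Section \ref{sec:scalar}).
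\item Reweighting the transitions by costates computed during the refinement gives input error $O(\eps)$ and a sound bound within $O(\eps^2)$ of $\Jopt$, for all matrices (Theorem \ref{thm:tilt}).
\end{itemize}

Several ingredients have precedents. Weber, Rungger and Reissig \cite{WRR} model the phase as uniformly distributed in order to predict the number of transitions. Here the phase is selected by the optimizer. A similar balance between curvature and lattice approximation gives the exponent $2/3$ for the integer hull of a disc \cite{BB}. We use a transference theorem from \cite{Cas}. The reweighting is an instance of potential-based shaping \cite{NHR}, and linear potentials given by multipliers are the rotated costs of economic model predictive control \cite{DAR}. Our contribution there is the rate obtained by combining it with refinement.

\subsection{Paper Outline}

Section \ref{sec:not} fixes notation and Section \ref{sec:abs} describes the abstraction. Section \ref{sec:phase} studies the cost of a phase. The rates are proved in Section \ref{sec:rates}, and the reweighted procedure is analyzed in Section \ref{sec:tilt}. Section \ref{sec:lq} treats linear quadratic problems, and Section \ref{sec:concl} concludes. The longer auxiliary proofs are in the appendices.

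\section{Notations}\label{sec:not}

We write $[k]=\{0,\ldots,k\}$, $I=[0,1]^n$ and $\one=(1,\ldots,1)$. The maximum norm is $\norm{\cdot}$, and $\tnorm{\theta}$ is the distance from $\theta$ to $\Z^n$. The componentwise integer and fractional parts of $x$ are $\lfloor x\rfloor$ and $\fr{x}$.

The width $\eps$ runs through $\eps_i=\eps_0/2^i$, and asymptotic statements refer to $i\to\infty$. Thus $a_\eps=\eps^{s+o(1)}$ means $\log a_\eps/\log\eps\to s$. Positive constants $c,C$ may change from line to line. They depend on the problem but not on $\eps$. ``Almost every'' refers to Lebesgue measure.

\section{Weighted Grid Abstractions}\label{sec:abs}

This section recalls the construction of \cite{LP}.

\paragraph{Systems}
Let $\X\subseteq\R^n$ and $\U\subseteq\R^p$ be compact, and let $\X$ be partitioned into finitely many labelled polyhedral regions $P_j$. The dynamics are $x_{t+1}=f(x_t,u_t)$, where $f(x,u)=A^{(j)}x+B^{(j)}u$ on $P_j$. Fix a continuous cost $\J:\X\times\U\to[0,\infty)$, a regular set $\Pi$ of finite words of labels, and an initial state $x_0^*$. A finite input sequence $\bu$ is \emph{winning} if its trajectory stays in $\X$ and its trace, the word of labels visited, is in $\Pi$. Its cost is $J(\bu)=\sum_t\J(x_{t+1},u_t)$. The infimum over winning sequences is $\Jopt$.

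\paragraph{Abstractions}
Let $H=[0,1]^p$ (\emph{input cells}, as in \cite{LP}) or $H=\{0\}$ (\emph{sampled inputs}, as in \cite{RR,WRR}). Results hold for both unless stated otherwise.

\begin{definition}
The states of $\T_\eps$ are the nonempty sets $P_j\cap\eps(z+I)$ with $z\in\Z^n$. Its inputs are the nonempty sets $\U\cap\eps(v+H)$ with $v\in\Z^p$. An input $U$ is enabled at $S$ if $f(S,U)\subseteq\X$. In that case $(S,U,S')$ is a transition if it has a \emph{witness}, that is, a pair $(x,u)\in S\times U$ with $f(x,u)\in S'$. Its weight is the supremum of $\J(f(x,u),u)$ over the witnesses. The initial state contains $x_0^*$ and has index $z_0=\lfloor x_0^*/\eps\rfloor$.
\end{definition}

\paragraph{Strategies}
After each finite path, a strategy selects an enabled input or stops. It is winning if it has no infinite conforming path and every maximal conforming path has its trace in $\Pi$. Its cost is the largest total weight of these paths, and $J_\eps$ is the least cost of a winning strategy.

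Let $\sigma_\eps$ be any winning strategy that minimizes the worst-case remaining cost after every conforming path, as dynamic programming does. To run it on the plant, apply any element of the selected input and move to any abstract state that contains the successor. The resulting \emph{extracted control} $\bu^\eps$ is winning, and $J(\bu^\eps)\le J_\eps$ because each step is a witness. Our results hold for all these choices.

\section{Phase Functions}\label{sec:phase}

Write $x=\eps(z+\xi)$, $u=\eps(v+\eta)$ and $Ax+Bu=\eps(z'+\zeta)$, with $\xi,\zeta\in I$ and $\eta\in H$. The possible triples $(\xi,\eta,\zeta)$ depend on $(z,v)$ only through the phase $\theta=Az+Bv$ modulo $\Z^n$.

\begin{definition}
The \emph{phase function} of $(A,B,\lambda,\mu)$, where $\lambda,\mu\in\R^n$, is
\[
\Phi(\theta)=\max\{\lambda\cdot\xi-\mu\cdot\zeta \mid \xi,\zeta\in I,\ \eta\in H,\ \theta+A\xi+B\eta-\zeta\in\Z^n\}.
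\]
Put $\kappa=\inf\Phi$. The set of \emph{best phases} is $M=\{\theta\mid\liminf_{\theta'\to\theta}\Phi(\theta')=\kappa\}$.
\end{definition}

The function $\Phi$ is bounded, $\Z^n$-periodic and upper semicontinuous. It will measure the adversary's gain in one step, with $\lambda$ and $\mu$ the sensitivities of the cost before and after the step.

We say that $M$ is \emph{parallel} to a subspace $L$ if finitely many translates of $L\cap[-1,1]^n$ cover it modulo $\Z^n$. For $L=\{0\}$ we say that $M$ is \emph{finite}.

\begin{lemma}\label{lem:phase}
\begin{enumerate}
\item For every $h>0$ there is a closed ball of radius $h$ on which $\Phi\le\kappa+Ch$.
\item For every $\theta$, $\operatorname{dist}(\theta,M)\le C(\Phi(\theta)-\kappa)$.
\item Fix $A$ and $B$. For almost every $(\lambda,\mu)$, the set $M$ is finite for sampled inputs and parallel to $\operatorname{range}B$ for input cells.
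\end{enumerate}
\end{lemma}

With input cells, finiteness holds in the following two situations.

\begin{prop}\label{prop:finite}
Let $H=[0,1]^p$.
\begin{enumerate}
\item Suppose that $\lambda=A^\top(g+\mu)$, that $A$ and $g$ have nonnegative entries, that $\mu$ has positive entries, and that $\sum_{i,j}\mu_i|B_{ij}|<\min_i\mu_i$. Then $M$ is finite.
\item Let $p=1$, and fix $A$ and $B\ne0$. For almost every $(\lambda,\mu)$, the set of best phases of $(A,\gamma B,\lambda,\mu)$ is finite for all sufficiently small rational $\gamma>0$.
\end{enumerate}
\end{prop}

These results are proved in Appendices \ref{app:phase} and \ref{app:finite}.

\section{Convergence Rates for Piecewise Linear Systems}\label{sec:rates}

\subsection{Problem Formulation}

\begin{definition}\label{def:nondeg}
An optimal control $\bu^*=\{u_t^*\}_{t\in[k]}$ with trajectory $\{x_t^*\}_{t\in[k+1]}$ is \emph{nondegenerate} if the following hold.
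\begin{enumerate}
\item[(N1)] Each $x_t^*$ is interior to its region, and each $u_t^*$ is interior to $\U$.
\item[(N2)] $\J$ is $C^2$ near each $(x_{t+1}^*,u_t^*)$, and the Hessian of $J$ at $\bu^*$ is positive definite.
\item[(N3)] For every $r>0$ there is $\delta>0$ with the following property. Let $t\in[k+1]$ and $\norm{x-x_t^*}\le\delta$. Suppose that a trajectory in $\X$ starting at $x$ completes the trace of $x_0^*,\ldots,x_{t-1}^*$ to a word of $\Pi$, at cost at most $\delta+\sum_{s=t}^k\J(x^*_{s+1},u_s^*)$. Then it has $k+1-t$ inputs, and they are within $r$ of $u_t^*,\ldots,u_k^*$.
\end{enumerate}
\end{definition}

The first half of (N1) is the robustness of \cite{LP}. Condition (N3) excludes ties with other routes or lengths. For example, it holds if $\J>0$ and $\bu^*$ is still the unique optimum when a state may be assigned to any region whose closure contains it. Indeed, counterexamples with $\delta\to0$ would have bounded lengths, and a subsequence would converge to a competing solution of this relaxed problem.

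Let $(A_t,B_t)$ be the matrices of the region containing $x_t^*$. Define the costates by
\begin{equation}\label{eq:costate}
\lambda_{k+1}=0,\qquad \lambda_t=A_t^\top(g_t+\lambda_{t+1}),\qquad g_t=\nabla_x\J(x_{t+1}^*,u_t^*).
\end{equation}
Let $\Phi_t$, $\kappa_t$ and $M_t$ correspond to $(A_t,B_t,\lambda_t,\lambda_{t+1})$.

\begin{problem}
Given a nondegenerate optimal control, determine the asymptotic behavior of $J_\eps-\Jopt$ and of the input error $e_\eps=\norm{\bu^\eps-\bu^*}$.
\end{problem}

\begin{remark}
Our cubes are closed, while those of \cite{LP} are open. For almost all matrices, both give the same transitions and weights near the optimal trajectory, provided no $x_t^*$ has a zero coordinate. Indeed, the maximal minors of $[A\ B\ {-\Id}]$ are rationally independent for almost every $(A,B)$. If a transition has witnesses only on faces, then $z'-Az-Bv$ lies on a facet of $AI+BH-I$. All but $n-1$ coordinates of $(x,u,f(x,u))/\eps$ are then integers. Eliminating the other $n-1$ from $Ax+Bu-f(x,u)=0$ would give a nontrivial integer relation among the minors.
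\end{remark}

\subsection{Expansion of the Cost and Upper Bound on the Error}

Define the remainder $E_\eps$ by
\begin{equation}\label{eq:E}
J_\eps=\Jopt+\eps\Big(\sum_{t\in[k]}\kappa_t-\lambda_0\cdot\fr{x_0^*/\eps}\Big)+E_\eps .
\end{equation}
The input matrices enter the estimates through
\[
\omega(R)=\max_{t\in[k]}\ \max_{\theta}\ \min_{v\in\Z^p,\,\norm{v}\le R}\tnorm{\theta-B_tv},
\qquad
\rho_\eps^2=\min_{R=1,2,\ldots}\big(\eps^2R^2+\eps\,\omega(R)\big).
\]
Note that $\eps^2\le\rho_\eps^2\le\eps^2+\eps$.

\begin{thm}\label{thm:upper}
Let $\bu^*$ be nondegenerate. For all small $\eps$, the control $\bu^\eps$ has $k+1$ entries, and
\[
-C\eps^2\le E_\eps\le C\rho_\eps^2,\qquad e_\eps\le C\rho_\eps,\qquad c\,e_\eps^2\le J(\bu^\eps)-\Jopt\le Ce_\eps^2 .
\]
In particular, $e_\eps=O(\eps^{1/2})$. If each $B_t\Z^p+\Z^n$ is dense in $\R^n$, then $E_\eps=o(\eps)$. If the $B_t$ avoid a fixed null set of matrices, then $\rho_\eps\le\eps^{\alpha+o(1)}$, with $\alpha$ as in \eqref{eq:alpha}.
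\end{thm}

To prove the theorem, we first expand the cost of a path near the optimal trajectory. Fix a small $r_0>0$. Call a path $S_0U_0S_1\ldots$ with at most $k+1$ transitions \emph{local} if each $U_t$ lies within $r_0$ of $u_t^*$.

By induction and (N1), the states of a local path are full cubes $S_t=\eps(z_t+I)$ in the region of $x_t^*$ when $\eps$ is small. If the earlier inputs are within $r$ of the optimal ones, then $S_t$ is within $C(r+\eps)$ of $x_t^*$. For $t\le k$, every input within $r_0$ of $u_t^*$ has the form $\eps(v_t+H)$ and is enabled at $S_t$. A local path with $k+1$ transitions has the optimal trace.

Given witnesses $(x_t,u_t)$ for a local path, put $y_0=x_0^*$ and $y_{t+1}=f(x_t,u_t)$. Write
\[
x_t=\eps(z_t+\xi_t),\qquad y_t=\eps(z_t+\zeta_t),\qquad \varphi_t=\lambda_t\cdot\xi_t-\lambda_{t+1}\cdot\zeta_{t+1}.
\]
For given $S_t$ and $U_t$, the maximum of $\varphi_t$ over successors and witnesses is exactly $\Phi_t(\theta_t)$, where $\theta_t=A_tz_t+B_tv_t$. We call an adversary who always makes a maximizing choice \emph{greedy}.

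\begin{lemma}\label{lem:exp}
Consider a local path with $k+1$ transitions and any witnesses, and let $r=\max_t\norm{u_t-u_t^*}$. Then
\[
\sum_{t\in[k]}\J(y_{t+1},u_t)=\Jopt+\sum_{t\in[k]}\lambda_t\cdot(x_t-y_t)+\mathcal R
=\Jopt-\eps\lambda_0\cdot\fr{x_0^*/\eps}+\eps\sum_{t\in[k]}\varphi_t+\mathcal R,
\]
where $cr^2-C\eps^2\le\mathcal R\le C(r^2+\eps^2)$.
\end{lemma}

\begin{IEEEproof}
Put $w_t=x_t-y_t$, so that $\norm{w_t}\le\eps$ and $y_{t+1}=A_t(y_t+w_t)+B_tu_t$. The left side is a $C^2$ function $F(\bu,\mathbf w)$ near $(\bu^*,0)$, and $F(\bu,0)=J(\bu)$. All controls near $\bu^*$ are winning by (N1), so $\nabla_{\bu}F(\bu^*,0)=0$. The chain rule and \eqref{eq:costate} give $\nabla_{w_t}F(\bu^*,0)=\lambda_t$.

In the second-order Taylor remainder, the part quadratic in $\bu-\bu^*$ lies between $cr^2$ and $Cr^2$ by (N2), if $r_0$ and $\eps$ are small. The other parts are $O(r\eps+\eps^2)$, and Young's inequality gives the bounds on $\mathcal R$. The second equality follows from $w_t=\eps(\xi_t-\zeta_t)$, $\zeta_0=\fr{x_0^*/\eps}$ and $\lambda_{k+1}=0$.
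\end{IEEEproof}

The horizon is not prescribed, and abstract paths need not be trajectories of the plant. The next lemma shows that the expansion still applies to every relevant path.

\begin{lemma}\label{lem:local}
For small $\eps$, a winning strategy exists, and every maximal path conforming to $\sigma_\eps$ is local and has $k+1$ transitions.
\end{lemma}

\begin{IEEEproof}
Playing $v_t=\lfloor u_t^*/\eps\rfloor$ for $k+1$ steps is winning. Lemma \ref{lem:exp} then gives $J_\eps\le\Jopt+C\eps$.

Let $t\le k+1$, and assume inductively that the inputs of all conforming paths with $t$ transitions tend uniformly to $u_0^*,\ldots,u_{t-1}^*$. Such a path ends within $o(1)$ of $x_t^*$ and has weight $\sum_{s<t}\J(x_{s+1}^*,u_s^*)+o(1)$. Run the rest of $\sigma_\eps$ on the plant from any point of its last state. The cost of this run is at most $J_\eps$ minus the weight of the path, so (N3) applies with $\delta=o(1)$. Thus $\sigma_\eps$ stops if $t=k+1$, and otherwise it selects an input within $o(1)$ of $u_t^*$.
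\end{IEEEproof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Let $R$ attain the minimum defining $\rho_\eps$. Apply Lemma \ref{lem:phase}(1) with $h=\omega(R)$. For every $t$ and $z$, there is then an index $v$ with
\[
\norm{v-\lfloor u_t^*/\eps\rfloor}\le R,\qquad \Phi_t(A_tz+B_tv)\le\kappa_t+C\omega(R).
\]
Let $\sigma^\circ$ play such an index at each step and stop after $k+1$ steps. Its inputs are within $\eps(R+1)\le2\rho_\eps$ of $\bu^*$, so it is winning. Lemma \ref{lem:exp} gives $E_\eps\le C\rho_\eps^2$.

Next, play $\sigma_\eps$ against the greedy adversary. Lemmas \ref{lem:exp} and \ref{lem:local} give
\[
E_\eps\ge\eps\sum_t\big(\Phi_t(\theta_t)-\kappa_t\big)+cr^2-C\eps^2 .
\]
Each summand is nonnegative. The first abstract input on this path contains $u_0^\eps$, so $\norm{u_0^\eps-u_0^*}\le r+\eps$. Hence
\begin{equation}\label{eq:key}
\eps\big(\Phi_0(A_0z_0+B_0v_0)-\kappa_0\big)+c\norm{u_0^\eps-u_0^*}^2\le E_\eps+C\eps^2,
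\end{equation}
where $v_0$ is the first index played by $\sigma_\eps$. In particular, $E_\eps\ge-C\eps^2$.

The plant need not follow the greedy path, so we bound the inputs on all conforming paths by induction. Let $\pi$ be a conforming path with $t\le k$ transitions whose inputs are within $C\rho_\eps$ of the optimal ones. Fix witnesses that attain its weights, and put
\[
J^\circ=\Jopt-\eps\lambda_0\cdot\fr{x_0^*/\eps}+\eps\sum_{s<t}\varphi_s+\eps\sum_{s=t}^k\kappa_s .
\]
Every continuation of $\pi$ by $\sigma^\circ$ has total weight at most $J^\circ+C\rho_\eps^2$. The continuation by $\sigma_\eps$ against the greedy adversary has total weight at least $J^\circ+cr^2-C\eps^2$. Since $\sigma_\eps$ is optimal after $\pi$, we get $r\le C\rho_\eps$. This bounds the input $\sigma_\eps(\pi)$ and completes the induction. Thus $e_\eps\le C\rho_\eps$, and the bounds on $J(\bu^\eps)$ follow from (N2).

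Under the density hypothesis, $\omega(R)\to0$ by compactness, so $\rho_\eps^2=o(\eps)$.

For the last claim, fix $\delta>0$. If $B$ is uniform on a unit cube of matrices and $v\in\Z^p\setminus\{0\}$, then $Bv$ is uniform modulo $\Z^n$. By the Borel--Cantelli lemma, almost every $B$ therefore satisfies $\tnorm{Bv}\ge c\norm{v}^{-p/n-\delta}$ for all such $v$. We use the following transference theorem \cite[Ch.~V, Theorem~VI]{Cas}. If no nonzero $v\in\Z^p$ has $\norm{v}<X$ and $\tnorm{Bv}<Y$, then every $\theta$ admits $v\in\Z^p$ with $\norm{v}\le KX$ and $\tnorm{\theta-Bv}\le KY$, where $K=1+X^{-p}Y^{-n}$.

Taking $Y=cX^{-p/n-\delta}$ gives $K=O(X^{n\delta})$. Letting $\delta\to0$ along a sequence, we obtain $\omega(R)\le R^{-p/n+o(1)}$ as $R\to\infty$. The choice $R=\lceil\eps^{-n/(2n+p)}\rceil$ gives $\rho_\eps\le\eps^{\alpha+o(1)}$. \hfill$\blacksquare$

\medskip
Rational matrices offer only finitely many phases, so a long search gains nothing.

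\begin{prop}\label{prop:rat}
If $\bu^*$ is nondegenerate and all $A_t,B_t$ are rational, then $e_\eps=O(\eps)$.
\end{prop}

\begin{IEEEproof}
Let $q$ be a common denominator. Define $\Psi_{k+1}=0$ and
\[
\Psi_t(z)=\min_{v\in\Z^p}\max\{\lambda_t\cdot\xi-\lambda_{t+1}\cdot\zeta+\Psi_{t+1}(z')\mid A_t(z+\xi)+B_t(v+\eta)=z'+\zeta\},
\]
where $z'\in\Z^n$, $\xi,\zeta\in I$ and $\eta\in H$. By backward induction, the maximum has period $q^{k+1-t}$ in each coordinate of $(z,v)$. So there is a minimizer within $q^{k+1}$ of $u_t^*/\eps$. Let $\sigma^\circ$ play these minimizers, and let the adversary play the maximizers. The induction over $\pi$ in the preceding proof then applies with $\Psi_t(z_t)$ in place of $\sum_{s\ge t}\kappa_s$ and $\eps$ in place of $\rho_\eps$.
\end{IEEEproof}

The constant in this proof grows with the denominator $q$.

\subsection{Lower Bound on the Error}

\begin{thm}\label{thm:lower}
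Suppose that the pairs $(A^{(j)},B^{(j)})$ avoid a certain null set, which depends only on $n$, $p$ and $\eps_0$. Then the following hold for almost every $x_0^*$ with a nondegenerate optimal control.
\begin{enumerate}
\item If $M_0$ is finite, then
\begin{equation}\label{eq:sharp}
e_\eps=\eps^{\alpha+o(1)},\qquad J(\bu^\eps)-\Jopt=\eps^{2\alpha+o(1)},\qquad E_\eps=\eps^{2\alpha+o(1)}.
\end{equation}
\item If $p<n$ and $M_0$ is parallel to $\operatorname{range}B_0$, then
\begin{equation}\label{eq:weak}
\eps^{(n+2p)/(2n+p)+o(1)}\le e_\eps\le\eps^{\alpha+o(1)}.
\end{equation}
\end{enumerate}
In both cases $\norm{u_0^\eps-u_0^*}/\eps\to\infty$.
\end{thm}

Inequality \eqref{eq:key} forces the first phase to be nearly best. The next lemma, proved in Appendix \ref{app:avoid}, says that no input close to $u_0^*$ has such a phase. Put $L=\{0\}$ and $d=n$ in case 1. Put $L=\operatorname{range}B_0$ and $d=n-p$ in case 2.

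\begin{lemma}\label{lem:avoid}
There is a null set of pairs of matrices, depending only on $n$, $p$ and $\eps_0$, outside which the following holds. Let $a,b>0$ be rational, with $pa<db$ and $a+b\le1$. For almost every $x_0^*$ with a nondegenerate optimum and with $M_0$ parallel to $L$, and for all small $\eps$,
\[
\Phi_0(A_0z_0+B_0v)>\kappa_0+\eps^b\quad\text{for all }v\in\Z^p\text{ with }\norm{v-u_0^*/\eps}\le\eps^{-a}.
\]
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Since $2\alpha-1=p/(2n+p)$, Theorem \ref{thm:upper} and \eqref{eq:key} give
\[
\Phi_0(A_0z_0+B_0v_0)-\kappa_0\le\eps^{p/(2n+p)+o(1)}.
\]
Take positive rationals $b<p/(2n+p)$ and $a<db/p$. Then $a+b<\alpha<1$. Lemma \ref{lem:avoid} gives $\norm{v_0-u_0^*/\eps}>\eps^{-a}$ for all small $\eps$, so $\norm{u_0^\eps-u_0^*}\ge\eps^{1-a}-\eps$. Letting $a$ increase to $d/(2n+p)$ yields
\[
\norm{u_0^\eps-u_0^*}\ge\eps^{1-d/(2n+p)+o(1)}.
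\]
This is the lower bound on $e_\eps$ in both cases. For $d=n$, \eqref{eq:key} also gives $E_\eps\ge\eps^{2\alpha+o(1)}$. The remaining bounds follow from Theorem \ref{thm:upper}. \hfill$\blacksquare$

\section{Refinement with Costate Weights}\label{sec:tilt}

The dependence on the phase comes from the term $\sum_t\lambda_t\cdot(x_t-y_t)$ in Lemma \ref{lem:exp}. Any term of this form vanishes on trajectories of the plant, so subtracting it preserves soundness. Algorithm \ref{alg:tilt} subtracts it, estimating the unknown costates from earlier output. Steps that need a winning strategy are skipped when there is none, and undefined gradients are replaced by zero. The new weights use the same constraints as the old ones and add a linear term to the objective. They may be negative, which is harmless in a game with a fixed number of steps.

\begin{algorithm}[h]
\caption{Refinement with costate weights}\label{alg:tilt}
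\begin{algorithmic}
\For{$\eps=\eps_0,\eps_1,\ldots$}
\State Solve the game on $\T_\eps$ and extract $\bu^\eps$
\State Let $\bar\bu=\{\bar u_t\}_{t\in[\bar k]}$ have the least cost $J$ among all controls extracted so far from either game
\State Compute $\bar\lambda_0,\ldots,\bar\lambda_{\bar k+1}$ by \eqref{eq:costate} along the trajectory of $\bar\bu$
\State At step $t$, weight each transition by $\sup\{\J(f(x,u),u)+\bar\lambda_{t+1}\cdot f(x,u)-\bar\lambda_t\cdot x\}$ over its witnesses
\State Solve this game over winning strategies with exactly $\bar k+1$ steps, and extract $\tilde\bu^\eps$
\State Output $\tilde\bu^\eps$ and $\tilde J_\eps:=\bar\lambda_0\cdot x_0^*+(\text{value of the game})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:tilt}
Every output $\tilde\bu^\eps$ is winning and satisfies $J(\tilde\bu^\eps)\le\tilde J_\eps$. If $\bu^*$ is nondegenerate, then for arbitrary system matrices
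\[
0\le\tilde J_\eps-\Jopt=O(\eps^2),\qquad\norm{\tilde\bu^\eps-\bu^*}=O(\eps).
\]
\end{thm}

\begin{IEEEproof}
Along a path with witnesses, the added terms and $\bar\lambda_0\cdot x_0^*$ sum to $-\sum_t\bar\lambda_t\cdot(x_t-y_t)$. On a run of the plant $x_t=y_t$, which proves the first claim.

Let $\Delta_i=J(\bar\bu)-\Jopt$ in iteration $i$. Then $\Delta_i\le J_{\eps_i}-\Jopt\to0$. For large $i$, (N3) and (N2) give $\bar k=k$ and $\norm{\bar\bu-\bu^*}\le C\sqrt{\Delta_i}$. The trajectory of $\bar\bu$ then visits the optimal regions, so $\norm{\bar\lambda_t-\lambda_t}\le C\sqrt{\Delta_i}$.

Consider the strategy $v_t=\lfloor u_t^*/\eps_i\rfloor$. By Lemma \ref{lem:exp}, its modified cost on any path, with any witnesses, is
\[
\Jopt+\sum_t(\lambda_t-\bar\lambda_t)\cdot(x_t-y_t)+O(\eps_i^2).
\]
Therefore
\[
\Delta_{i+1}\le J(\tilde\bu^{\eps_i})-\Jopt\le\tilde J_{\eps_i}-\Jopt\le C\eps_i\big(\sqrt{\Delta_i}+\eps_i\big).
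\]
The numbers $s_i=\sqrt{\Delta_i}/\eps_i$ satisfy $s_{i+1}^2\le4C(s_i+1)$, so they are bounded. This gives $\tilde J_\eps-\Jopt=O(\eps^2)$. The bound on the inputs follows from (N3) and (N2).
\end{IEEEproof}

\section{Linear Quadratic Problems}\label{sec:lq}

\subsection{Convergence to the LQR}

Consider a single region, with dynamics $x_{t+1}=Ax_t+Bu_t$ and cost $\J(x,u)=x^\top Q_xx+u^\top Q_uu$, where $Q_x$ and $Q_u$ are positive definite. Let $\Pi$ require exactly $k+1\ge2$ steps. Fix $k$, $Q_u$, and boxes $\X$ and $\U$ around the origin.

An \emph{instance} is a tuple $(A,B,Q_x,x_0^*)$ whose finite-horizon LQR states and inputs are interior to $\X$ and $\U$. The instances form an open set, and their optima are nondegenerate by strict convexity. ``Almost every instance'' means almost every $(A,B)$, then almost every $Q_x$, then almost every $x_0^*$.

\begin{thm}\label{thm:lq}
Let $n,p\ge1$. The exact rates \eqref{eq:sharp} hold in each of the following cases:
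\begin{enumerate}
\item with sampled inputs, for almost every instance;
\item with input cells, for almost every instance in a nonempty open set;
\item with $p=1$ and input cells of width $\gamma\eps$, for almost every instance and all sufficiently small rational $\gamma>0$.
\end{enumerate}
Moreover, with input cells and $p<n$, the bounds \eqref{eq:weak} hold for almost every instance.
\end{thm}

For two states and one input, the dimensions used in \cite{LP}, the exponent is $3/5$. In cases 1--3 the first input is then about $\eps^{-2/5}$ cells away from the LQR input.

The proof needs to know that typical instances have typical costates. This is shown in Appendix \ref{app:lq}.

\begin{lemma}\label{lem:lq}
For almost every $(A,B)$, preimages of null sets under $(Q_x,x_0^*)\mapsto(\lambda_0,\lambda_1)$ are null.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:lq}.}
We check the hypotheses of Theorem \ref{thm:lower}. For case 1 and for the last statement, they follow from Lemmas \ref{lem:phase}(3) and \ref{lem:lq}.

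For case 2, take an instance with $B=0$ in which $A$, $Q_x$ and $x_0^*$ have positive entries. Then $g_0$ and $\lambda_1$ have positive entries, since $k\ge1$. By continuity, Proposition \ref{prop:finite}(1) applies to all nearby instances.

For case 3, substitute $u=\gamma u'$. This makes the two grid widths equal, replaces $B$ by $\gamma B$, and leaves the costates unchanged. Proposition \ref{prop:finite}(2) and Lemma \ref{lem:lq} show that $M_0$ is finite. Now apply Theorem \ref{thm:lower} for each of the countably many $\gamma$. \hfill$\blacksquare$

\subsection{Scalar System}\label{sec:scalar}

Let $x_{t+1}=x_t+bu_t$ with $0<b<1$. Take $\J=x^2+u^2$, $k=1$, $\X=\U=[-10,10]$, $x_0^*\in[1,2]$, and input cells. The costates $\lambda_0,\lambda_1$ are positive multiples of $x_0^*$, and $u_0^*$ is a negative multiple. Formula \eqref{eq:pos} in Appendix \ref{app:finite} gives
\[
\kappa_0=\lambda_0-(1-b)\lambda_1,\qquad \Phi_0(\theta)-\kappa_0=\lambda_1\min\{1-\fr{\theta+b},\,1-b\}.
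\]
Also $\Phi_1\equiv\lambda_1$. For irrational $b$, the expansion \eqref{eq:E} becomes
\[
J_\eps=\Jopt+\eps\big(\lambda_0(1-\fr{x_0^*/\eps})+b\lambda_1\big)+o(\eps).
\]
The Hessians are constant and the phase functions are proportional to $x_0^*$. So the estimates of Theorem \ref{thm:upper} are uniform over $x_0^*\in[1,2]$, and \eqref{eq:key} gives
\begin{equation}\label{eq:sparse}
\tnorm{b(v_0+1)}\le C\rho_\eps^2/\eps .
\end{equation}

\paragraph{Golden ratio}
For $b=(\sqrt5-1)/2$ we have $\tnorm{bj}\ge c/|j|$ for integers $j\ne0$. Transference gives $\omega(R)\le C/R$, so $\rho_\eps\le C\eps^{2/3}$. Distinct solutions of \eqref{eq:sparse} are thus at least $c\eps^{-1/3}$ apart. As $x_0^*$ ranges over $[1,2]$, the first step uses only a fraction $O(\eps^{1/3})$ of the input cells. Since $u_0^*$ sweeps out an interval,
\[
c\eps^{2/3}\le\sup_{x_0^*\in[1,2]}e_\eps\le C\eps^{2/3}\quad\text{for all small }\eps .
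\]

\paragraph{Liouville numbers}
Suppose that consecutive continued-fraction denominators $q<q'$ of $b$ satisfy $\log q'/\log q\to\infty$ along a subsequence. Recall that $1/(2q')\le\tnorm{qb}\le1/q'$ and $\omega(q')\le2/q'$. Choose $\eps$ within a factor $2$ of $(qq')^{-2}$. Taking $R=q'$ gives $\rho_\eps^2/\eps\le C/q^2$, so \eqref{eq:sparse} implies $\tnorm{qb(v_0+1)}\le C/q$. This excludes a run of $cq'$ indices among any $Cq'$ consecutive ones. Along these grids,
\[
\sup_{x_0^*\in[1,2]}e_\eps\ge c\eps q'=\eps^{1/2+o(1)},
\]
which matches the general upper bound of Theorem \ref{thm:upper}.

\section{Conclusion}\label{sec:concl}

At a nondegenerate optimum, the abstract game trades true performance for a favorable position relative to the grid. For almost all input matrices, this determines the first-order term of the certified cost and bounds the input error by $\eps^{\alpha+o(1)}$. In every dimension, no larger exponent than $\alpha=(n+p)/(2n+p)$ is valid for almost all problems. Costate weights remove the incentive and make the certificate accurate to second order.

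Two cases remain open. When the best phases form a set of positive dimension, we have only the bounds \eqref{eq:weak}, and no lower bound if $p\ge n$. We also do not treat optima with active constraints or nonsmooth costs, which includes the minimum-inflow two-tank problem of \cite{LP}.

\appendices

\section{Proof for Lemma \ref{lem:phase}}\label{app:phase}

Let $W=AI+BH-I$, an $n$-dimensional polytope. For $w\in W$, put
\[
G(w)=\max\{\lambda\cdot\xi-\mu\cdot\zeta\mid \xi,\zeta\in I,\ \eta\in H,\ A\xi+B\eta-\zeta=w\}.
\]
By linear programming duality, $G(w)=\min_{y\in Y}(y\cdot w+b_y)$ on $W$ for some finite set $Y$. Moreover,
\[
\Phi(\theta)=\max\{G(m-\theta)\mid m\in\Z^n,\ m-\theta\in W\}.
\]
Only finitely many $m$ occur for $\theta\in I$. Cut $I$ by the facet hyperplanes of these sets $m-W$. Cut it also by the hyperplanes on which two functions $y\cdot(m-\theta)+b_y$ with different $y$ agree. This gives finitely many $n$-dimensional polytopes $\Sigma$.

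On the interior of $\Sigma$, the function $\Phi$ equals an affine function $\ell_\Sigma$ with gradient in $-Y$. Upper semicontinuity gives $\Phi\ge\ell_\Sigma$ on all of $\Sigma$. Hence $\kappa$ is the least value of any $\ell_\Sigma$ on its polytope. Each set $M_\Sigma=\{\theta\in\Sigma\mid\ell_\Sigma(\theta)=\kappa\}$ is a face of $\Sigma$, and at least one is nonempty. Put $M'=\bigcup_\Sigma M_\Sigma+\Z^n$.

1) Take $\theta^*$ in some $M_\Sigma$, and a closed ball of radius $h_0$ in the interior of $\Sigma$. For $h\le h_0$, contract the ball towards $\theta^*$ with ratio $h/h_0$. The image lies in the interior of $\Sigma$, and on it $\Phi=\ell_\Sigma\le\kappa+Ch$. For $h>h_0$, use that $\Phi$ is bounded.

2) Write $\theta\in\Sigma$ as a convex combination of vertices. The vertices outside $M_\Sigma$ have total weight at most $C(\ell_\Sigma(\theta)-\kappa)$. The distance from $\theta$ to $M'$ is at most this weight, also when $M_\Sigma$ is empty. Thus $\operatorname{dist}(\theta,M')\le C(\Phi(\theta)-\kappa)$. As $M'$ is closed, $M\subseteq M'$. Approaching $M_\Sigma$ from the interior of $\Sigma$ gives the reverse inclusion, so $M=M'$.

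3) Let $L$ be the span of $BH$. For $s\in L^\perp$, replace $(\lambda,\mu)$ by $(\lambda+A^\top s,\mu+s)$. This adds $s\cdot(A\xi-\zeta)=s\cdot w$ to $G(w)$, so it replaces $Y$ by $Y+s$. The normals of the cutting hyperplanes are facet normals of $W$ and differences of elements of $Y$, and these do not depend on $s$. Hence the edge directions of all the polytopes $\Sigma$ lie in a finite set independent of $s$.

An edge of $M_\Sigma$ with direction $\nu$ requires $(y+s)\cdot\nu=0$ for some $y\in Y$. If $\nu\notin L$, this confines $s$ to a hyperplane of $L^\perp$. So for almost every $s$, each $M_\Sigma$ lies in a translate of $L$, and therefore in a translate of $L\cap[-1,1]^n$.

The set of $(\lambda,\mu)$ for which $M$ contains a segment with direction outside $L$ is semialgebraic by the Tarski--Seidenberg theorem, hence measurable. Fubini's theorem on the cosets of $\{(A^\top s,s)\mid s\in L^\perp\}$ shows that it is null.

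\section{Proof for Proposition \ref{prop:finite}}\label{app:finite}

1) Put $y=\theta+A\xi+B\eta$. Since $\mu$ is positive, the best choice of $\zeta$ is $\fr{y}$. The objective then equals $g\cdot A\xi+\mu\cdot\lfloor y\rfloor-\mu\cdot(\theta+B\eta)$. It is nondecreasing in each coordinate of $\xi$, so $\xi=\one$ is optimal and
\begin{equation}\label{eq:pos}
\Phi(\theta)=(\lambda-\mu)\cdot\one+\max_{\eta\in H}\mu\cdot\big(\one-\fr{\theta+A\one+B\eta}\big).
\end{equation}
Put $\beta_i=\max_\eta(B\eta)_i$ and $m^*=\max_\eta\mu\cdot(\beta-B\eta)$. Then $m^*\le\sum_{i,j}\mu_i|B_{ij}|<\min_i\mu_i$.

If a coordinate of $\theta+A\one+B\eta$ is an integer for some $\eta$, the maximum in \eqref{eq:pos} is at least $\min_i\mu_i$. Otherwise the integer parts do not depend on $\eta$, and the maximum is $m^*+\mu\cdot\tau$, where $\tau=\one-\fr{\theta+A\one+\beta}\in(0,1]^n$. The hypothesis gives $\sum_j|B_{ij}|<1$ for each $i$, so the second case applies whenever $\tau$ is small. Hence $\kappa=(\lambda-\mu)\cdot\one+m^*$ and $M=\Z^n-A\one-\beta$.

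2) Use the superscript $0$ for sampled inputs, and $\gamma$ for input cells with matrix $\gamma B$. By Lemma \ref{lem:phase}(3), we may assume that $M^0$ is finite and that $M^\gamma$ is parallel to $\operatorname{range}B$ for every rational $\gamma>0$. By definition,
\[
\Phi^\gamma(\theta)=\max_{0\le\tau\le\gamma}\Phi^0(\theta+\tau B).
\]
For $h>0$, let $\Lambda(h)$ be the supremum of the $\tau\in[0,1]$ such that $\Phi^0<\kappa^0+h$ on some segment $\theta+[0,\tau]B$ with $\theta\in I$. Lemma \ref{lem:phase}(1) gives $\Lambda(h)>0$. Lemma \ref{lem:phase}(2) and the finiteness of $M^0$ give $\Lambda(h)\to0$ as $h\to0$.

The graph of $\Lambda$ is defined from finitely many linear inequalities by Boolean operations and quantifiers. By Fourier--Motzkin elimination, $\Lambda$ is piecewise affine with finitely many pieces. It is therefore continuous on some interval $(0,h_0]$.

Let $\gamma<\Lambda(h_0)$ be positive and rational, and put $h_\gamma=\kappa^\gamma-\kappa^0$. Then $h_\gamma<h_0$. Since $\Lambda(h)\ge\gamma$ for all $h>h_\gamma$, we have $h_\gamma>0$. The definition of $\kappa^\gamma$ gives $\Lambda(h_\gamma)\le\gamma$.

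Suppose that $M^\gamma$ is not finite. Then one of its faces $M_\Sigma$ contains a translate of $[0,2\tau_0]B$ for some $\tau_0>0$. Contract this segment slightly towards an interior point of $\Sigma$. For every $h>h_\gamma$, this gives a translate of $[0,\tau_0]B$ on which $\Phi^\gamma<\kappa^0+h$. Thus $\Lambda(h)\ge\min\{1,\gamma+\tau_0\}>\gamma$ for all $h>h_\gamma$, which contradicts continuity at $h_\gamma$.

\section{Proof for Lemma \ref{lem:avoid}}\label{app:avoid}

Write $(A,B)=(A_0,B_0)$, $R=\eps_i^{-a}$ and $h=\eps_i^b$, with $i$ large. The set
\[
Z(h)=(L\cap[-1,1]^n)+[-h,h]^n
\]
is convex and symmetric, and has volume $O(h^d)$.

\emph{The null set.} For an integer $K\ge1$, let $T_i$ be the number of $(z,v)\in\Z^n\times\Z^p$ with
\[
0<\norm{z}\le R,\qquad\norm{v}\le KR,\qquad Az+Bv\in2Z(Kh)+\Z^n .
\]
Fix $B$, and let $A$ be uniform on a unit cube of matrices. For $z\ne0$, the vector $Az$ is uniform modulo $\Z^n$. So the mean of $R^{-n}T_i$ is $O(R^ph^d)=O(\eps_i^{db-pa})$, which is summable in $i$. Hence, for almost every $(A,B)$,
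\begin{equation}\label{eq:sum}
\sum_iR^{-n}(1+T_i)<\infty
\end{equation}
for all $K$, all admissible $a,b$, and both choices of $L$. Assume this from now on.

\emph{Localization.} Each initial state with a nondegenerate optimum has a bounded neighborhood $O$ on which the optimal control is unique, visits the same regions, and is Lipschitz in the initial state. Indeed, (N1), (N2) and the implicit function theorem give a unique $C^1$ local minimizer, and (N3) with $t=0$ makes it the global one. The costates are then Lipschitz on $O$ too. Countably many such neighborhoods cover the states in question, so we fix one.

Write $\Phi^x$ and $\kappa^x$ for $\Phi_0$ and $\kappa_0$ at the initial state $x\in O$. The constraints defining $\Phi^x$ do not depend on $x$, so
\begin{equation}\label{eq:lip}
\sup_\theta\big|(\Phi^x(\theta)-\kappa^x)-(\Phi^{x'}(\theta)-\kappa^{x'})\big|\le C\norm{x-x'}.
\end{equation}
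Let $O_N$ be the set of $x\in O$ such that, for every $h'>0$, the set $\{\Phi^x\le\kappa^x+h'\}$ is covered modulo $\Z^n$ by $N$ translates of $Z(Nh')$. By Lemma \ref{lem:phase}(2), every $x\in O$ with $M_0$ parallel to $L$ lies in some $O_N$. Fix $N$.

\emph{Counting.} Call $z\in\Z^n$ \emph{bad} at level $i$ if there are $x_z\in O_N$ and $v_z\in\Z^p$ with
\[
\lfloor x_z/\eps_i\rfloor=z,\qquad\norm{v_z-u_0^*(x_z)/\eps_i}\le R,\qquad\Phi^{x_z}(Az+Bv_z)\le\kappa^{x_z}+h .
\]
Partition $\Z^n$ into cubical blocks with $\lceil R\rceil$ points per side. For bad $z,z'$ in one block, $\norm{x_z-x_{z'}}\le2\eps_iR\le2h$, because $a+b\le1$. Since $u_0^*$ is Lipschitz, also $\norm{v_z-v_{z'}}\le CR$.

Fix one bad point $z''$ of the block. By \eqref{eq:lip}, the phases $Az+Bv_z$ of all its bad points lie in $\{\Phi^{x_{z''}}\le\kappa^{x_{z''}}+Ch\}$. Modulo $\Z^n$, they therefore lie in $N$ translates of $Z(Kh)$, for a large integer $K$ independent of $i$ and of the block. If two distinct bad points $z,z'$ belong to the same translate, then $(z-z',v_z-v_{z'})$ is counted by $T_i$. Thus each block contains at most $N(1+T_i)$ bad points.

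As $O$ is bounded, at most $C(\eps_iR)^{-n}$ blocks contain bad points. The cubes $\eps_i(z+I)$ with $z$ bad therefore have total volume at most $CNR^{-n}(1+T_i)$. By \eqref{eq:sum} and the Borel--Cantelli lemma, almost every $x\in O_N$ lies in such a cube for only finitely many $i$. This proves the lemma.

\section{Proof for Lemma \ref{lem:lq}}\label{app:lq}

Put $D=BQ_u^{-1}B^\top$. The Riccati recursion is
\[
V_{k+1}=0,\qquad V_t=A^\top\big((Q_x+V_{t+1})^{-1}+D\big)^{-1}A,
\]
and it gives
\[
x_1^*=\big(\Id+D(Q_x+V_1)\big)^{-1}Ax_0^*,\qquad g_0=2Q_xx_1^*,\qquad\lambda_1=2V_1x_1^*=V_1Q_x^{-1}g_0 .
\]
For invertible $A$, the map $(Q_x,x_0^*)\mapsto(Q_x,g_0)$ is a diffeomorphism, and $(g_0,\lambda_1)\mapsto(\lambda_0,\lambda_1)$ is a linear isomorphism. Preimages of null sets under a submersion are null. So it suffices to show that, with $g_0$ held fixed, $\partial\lambda_1/\partial Q_x$ has rank $n$ for almost every $(A,B,Q_x,g_0)$. Its minors are rational functions, so one point of rank $n$ is enough.

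Take $A=a\,\Id$, and choose $B$ and $g_0$ with $Dg_0\ne0$. The function $a^{-2}\lambda_1$ extends analytically to $a=0$, where it equals
\[
(Q_x^{-1}+D)^{-1}Q_x^{-1}g_0=g_0-(Q_x^{-1}+D)^{-1}Dg_0 .
\]
The map $Q_x\mapsto(Q_x^{-1}+D)^{-1}$ is a local diffeomorphism of symmetric matrices, and $S\mapsto SDg_0$ maps the symmetric matrices onto $\R^n$. The derivative of $a^{-2}\lambda_1$ therefore has rank $n$ at $a=0$, and hence for small $a\ne0$.

\begin{thebibliography}{99}

\bibitem{LP} Y. P. Leong and P. Prabhakar, ``Abstraction-refinement based optimal control with regular objectives,'' arXiv:1504.02838.

\bibitem{GJ} L. Gr\"une and O. Junge, ``Approximately optimal nonlinear stabilization with preservation of the Lyapunov function property,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.

\bibitem{MT} M. Mazo Jr. and P. Tabuada, ``Symbolic approximate time-optimal control,'' \emph{Systems \& Control Letters}, vol. 60, 2011.

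\bibitem{RR} G. Reissig and M. Rungger, ``Symbolic optimal control,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019, arXiv:1709.07333.

\bibitem{Bert} D. P. Bertsekas, ``Convergence of discretization procedures in dynamic programming,'' \emph{IEEE Trans. Automat. Control}, vol. 20, 1975.

\bibitem{SV} M. S. Santos and J. Vigo-Aguiar, ``Analysis of a numerical dynamic programming algorithm applied to economic models,'' \emph{Econometrica}, vol. 66, 1998.

\bibitem{Rom} N. D. Romero, G. Torre, R. A. Bunge, and J. Giribet, ``The limit of grid-based dynamic programming near an unstable equilibrium,'' arXiv:2612.23350, 2026.

\bibitem{WRR} A. Weber, M. Rungger, and G. Reissig, ``Optimized state space grids for abstractions,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017, arXiv:1711.01637.

\bibitem{BB} A. Balog and I. B\'ar\'any, ``On the convex hull of the integer points in a disc,'' in \emph{Proc. Symp. Computational Geometry}, 1991.

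\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem{NHR} A. Y. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. Int. Conf. Machine Learning}, 1999.

\bibitem{DAR} M. Diehl, R. Amrit, and J. B. Rawlings, ``A Lyapunov function for economic optimizing model predictive control,'' \emph{IEEE Trans. Automat. Control}, vol. 56, 2011.

\end{thebibliography}

\end{document}
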